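\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cM}{{\cal M}}
\newcommand{\cS}{{\cal S}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf HOW SMOOTH CAN ORTHONORMAL POLYNOMIALS BE?\\
The slowest growth of derivatives and of Markov constants}

\vspace{3mm}
{\sc Abstract.}
\end{center}

Let $\phi_k$ be the orthonormal polynomials of a probability measure $\mu$ on
$[-1,1]$ with infinite support. We prove the sharp inequality
$\sum_{k\ge1}(k-1/2)^2/\phi_k'(1)^2\le1$. We then find all nondecreasing
sequences $L_k$ such that $\|\phi_k'\|_{L^p(\mu)}=O(L_k)$ for some $\mu$. For
every $p>2$, and for the Lipschitz constants, the criterion is
$\sum k^2/L_k^2<\infty$. For $p=2$ it is $\sum k^3/L_k^4<\infty$. Within
Szeg\H{o}'s class of weights we solve the problem for all $1\le p\le\infty$.
There the critical orders are $k$, $k^{5/4}$ and $k^{3/2}$ for $p<2$, $p=2$
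and $p>2$. For the Markov constants in $L^2(\mu)$ the criterion is
$\sum k/L_k^2<\infty$, and $\sum k^2/L_k^2<\infty$ within Szeg\H{o}'s class.

\section{Introduction. Statement of problem}

Suppose that a signal on $[-1,1]$ is observed with noise on a uniform grid.
Ostrovsky and Sirota \cite{OS} estimate the signal and its energy by an
expansion in polynomials $\phi_k$ orthonormal with respect to a weight
$\gamma$. Among their hypotheses are Szeg\H{o}'s condition on $\gamma$,
uniform boundedness of the $\phi_k$, and
\[
|\phi_k(x)-\phi_k(y)|\le Ck\,|x-y|,\qquad x,y\in[-1,1]. \tag{0}
\]
The last one controls the Riemann sums which replace the Fourier coefficients.
The trigonometric system satisfies (0), while the Jacobi polynomials do not.
Since the weight is at our disposal, one may ask how well the best weight does.

{\bf We determine the slowest growth of the derivatives $\phi_k'$ which can be
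achieved by a choice of the measure of orthogonality.}

We recall what was known. Tur\'an's inequality \cite{Tu} gives
$\max|\phi_k'|\ge\sqrt k/6$, and comparison of leading coefficients gives
$\|\phi_k'\|_{L^2(\mu)}\ge k$. On the unit circle the latter bound is
asymptotically attained by many measures; see Mart\'inez-Finkelshtein and
Simon \cite{MS}.

The closest general result known to us is due to Baran and Kowalska
\cite[Corollary 25]{BK}: on a real compact set, a norm with the Nikolskii
property has Markov exponent at least $2$. Combined with (2) below, it shows
that $\max|\phi_k'|=O(k^s)$ forces $s\ge3/2$, which already excludes (0). That
argument does not decide the case $s=3/2$, and it needs the Nikolskii property.

Upper bounds are known for particular families. The $L^2$ Markov constants of
Jacobi weights have order $k^2$ (see \cite{ADKT} for asymptotics), and
exponential weights give smaller orders \cite{LL}.

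Our lower bounds need no regularity of the measure, and we match them by
examples for every admissible nondecreasing sequence.

\section{Notations and definitions}

{\bf 1. Measures.} Let $\cM$ be the set of probability measures on $[-1,1]$
with infinite support. Let $\cS\subset\cM$ consist of the measures
$\gamma(x)\,dx$ satisfying Szeg\H{o}'s condition
\[
\int_{-1}^1\frac{\log\gamma(x)}{\sqrt{1-x^2}}\,dx>-\infty. \tag{1}
\]
For $\mu\in\cM$ we write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and
$\phi_k=\kappa_kx^k+\dots$, $\kappa_k>0$, for the orthonormal polynomials.
(In \cite{OS} the index is shifted by one and the weight is not normalized.)
They satisfy
\[
x\phi_k=a_{k+1}\phi_{k+1}+b_k\phi_k+a_k\phi_{k-1},\qquad a_0=0,\quad
0<a_k\le1\ \ (k\ge1).
\]
The largest zero of $\phi_k$ is $\beta_k$; it increases with $k$. The
Chebyshev polynomials are denoted by $T_k$.

{\bf 2. Markov constants.} Put
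\[
M_{k,p}=\sup_{\deg P\le k}\frac{\|P'\|_p}{\|P\|_2},\qquad M_k=M_{k,2}.
\]
Expansion of $P$ in the $\phi_j$ gives (compare \cite{Mi})
\[
M_{k,p}^2\le\sum_{j\le k}\|\phi_j'\|_p^2. \tag{2}
\]

{\bf 3. Majorants.} Throughout, $(L_k)_{k\ge1}$ is a positive {\it
nondecreasing} sequence. We use Cauchy condensation freely: for $a\ge0$, $q>0$
and an integer $b\ge2$, the series $\sum_kk^a/L_k^q$ and
$\sum_jb^{j(a+1)}/L_{b^j}^q$ converge together.

{\bf 4. Classical facts.} Besides Gauss quadrature and Favard's theorem we use
the following.

(F1) The Christoffel--Darboux formula
$\sum_{j<k}\phi_j^2=a_k(\phi_k'\phi_{k-1}-\phi_k\phi_{k-1}')$, and the bound
$\mu(\{x\})\le1/\sum_{j<k}\phi_j(x)^2$ \cite{Sz}.

(F2) An absolutely continuous $\mu\in\cM$ belongs to $\cS$ if and only if
$\kappa_k2^{-k}$ is bounded \cite{Sz,Si}.

(F3) If $b_k=0$, $a_k\to1/2$ and $\sum|a_{k+1}-a_k|<\infty$, then the measure
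of orthogonality is absolutely continuous in $(-1,1)$ \cite{MN}.

(F4) Dzyadyk's inequality \cite{Dz}: if $\deg P\le k$ and
$|P(x)|\le1+k\sqrt{1-x^2}$ on $[-1,1]$, then $|P'|\le Ck^2$ on $[-1,1]$, with
an absolute constant $C$.

\section{Main result}

{\bf Theorem 1.} {\it For every $\mu\in\cM$,
\[
\sum_{k=1}^\infty\frac{(k-1/2)^2}{\phi_k'(1)^2}\le1-\mu(\{1\}). \tag{3}
\]
The supremum of the left side over Jacobi weights equals $1$.}

\vspace{2mm}
In particular, for any $\mu\in\cM$ the inequality (0) holds for at most $4C^2$
indices $k\ge1$.

\vspace{2mm}
{\bf Theorem 2.} {\it Let $(L_k)$ be positive and nondecreasing.

{\rm(a)} Let $2<p\le\infty$. There is $\mu\in\cM$ with
$\|\phi_k'\|_p=O(L_k)$ if and only if
\[
\sum k^2/L_k^2<\infty.
\]
When this series converges, there is even $\mu\in\cS$ whose polynomials are
uniformly bounded on $[-1,1]$ and satisfy $\max_{[-1,1]}|\phi_k'|=O(L_k)$.

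{\rm(b)} There is $\mu\in\cM$ with $\|\phi_k'\|_2=O(L_k)$ if and only if
$\sum k^3/L_k^4<\infty$. There is such $\mu$ in $\cS$ if and only if
$\sum k^4/L_k^4<\infty$.

{\rm(c)} Let $1\le p<2$. There is $\mu\in\cS$ with $\|\phi_k'\|_p=O(L_k)$ if
and only if $\inf L_k/k>0$.}

\section{Energy of the derivative}

The number $M_k^2$ is the largest energy of the derivative of a polynomial
signal of degree at most $k$ and unit energy.

\vspace{2mm}
{\bf Theorem 3.} {\it Let $(L_k)$ be positive and nondecreasing. There is
$\mu\in\cM$ with $M_k=O(L_k)$ if and only if $\sum k/L_k^2<\infty$. There is
such $\mu$ in $\cS$ if and only if $\sum k^2/L_k^2<\infty$.}

\vspace{2mm}
So $M_k$ can grow almost linearly. If the derivative is measured in $L^p(\mu)$
with $p>2$, even the order $k^2$ is impossible.

\vspace{2mm}
{\bf Theorem 4.} {\it For $2<p\le\infty$ there is $C_p<\infty$ such that
$\sum_{k\ge1}k^3/M_{k,p}^2\le C_p$ for all $\mu\in\cM$.}

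\section{Proofs}

Auxiliary letters are local to each item, unless we refer back to them.
Positive constants $c,C$ may change from line to line.

\vspace{3mm}
{\bf 1. Proof of Theorem 1.} The inequality is of Hardy's type, and we prove
it by telescoping. The first step is a form of the chain sequence
decomposition \cite{Ch}. Put
\[
u_k=\phi_k(1),\quad v_k=|\phi_k(-1)|/u_k,\quad g_k=a_ku_{k-1}u_k,\quad
K_k=\sum_{j\le k}u_j^2,
\]
\[
r_k=\frac{g_k}2\Big(1+\frac{v_{k-1}}{v_k}\Big)\ \ (k\ge1),\qquad
s_k=\frac{g_{k+1}}2\Big(1+\frac{v_{k+1}}{v_k}\Big)\ \ (k\ge0).
\]
With $g_0=0$, the recurrence at $x=1$ and at $x=-1$ reads
\[
g_{k+1}+g_k=(1-b_k)u_k^2,\qquad
(g_{k+1}v_{k+1}+g_kv_{k-1})/v_k=(1+b_k)u_k^2.
\]
Adding, we get $s_0=1$ and $r_k+s_k=u_k^2$ for $k\ge1$. Also
$1/s_{k-1}+1/r_k=2/g_k$. For $H_k=2\phi_k'(1)/\phi_k(1)$, (F1) now gives
\[
H_k-H_{k-1}=K_{k-1}(1/s_{k-1}+1/r_k).
\]
Hence $H_k\ge k$, and the positive numbers $G_k=H_k+K_k/s_k$ satisfy
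$G_{k-1}=H_k-K_{k-1}/r_k$. Let $V_k=(1+2k^2/G_k)/K_k$. Then $V_0=1$ and
$V_k\ge\mu(\{1\})$. So it suffices to bound the $k$-th term of (3) by
$V_{k-1}-V_k$.

Fix $k$ and write $l=2k-1$, $A=K_{k-1}$, $B=K_k$, $H=H_k$, $r=r_k$, $s=s_k$,
$m=r+s=B-A$. We must show that
\[
\frac{l^2}{mH^2}+\frac{2k^2}{BG_k}-\frac{2(k-1)^2}{AG_{k-1}}\le\frac m{AB}.
\tag{4}
\]

Let $k=1$. Then $A=1$ and $H=1/t$, where $t=r/(1+r)$. Further,
$G_1=(m+2rs+r^2)/(rs)\ge m/(ts)$. Since $r\ge t+t^2$,
\[
Bt^2+2ts=tr+(t^2+2t)s\le r^2+2rs\le m^2.
\]
Division by $mB$ gives (4).

Let $k\ge2$. We have
\[
\frac H{BG_k}=\frac1B-\frac1{sH+B},\qquad
\frac H{AG_{k-1}}=\frac1A+\frac1{rH-A},
\]
where $rH-A>0$. By the Cauchy--Schwarz inequality,
\[
\frac{k^2}{sH+B}+\frac{(k-1)^2}{rH-A}\ge\frac{l^2}{m(H+1)}.
\]
Multiply (4) by $ABH$ and use $2k^2A-2(k-1)^2B=l(A+B)-(l^2+1)m/2$. We see that
(4) follows from
\[
l(A+B)\le Xm+Y\frac{AB}m,\qquad X=H+\frac{l^2+1}2,\quad
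Y=\frac{l^2(H-1)}{H(H+1)}.
\]
The right side equals
\[
\Big(X-\frac Y4\Big)m+\frac{Y(A+B)^2}{4m}.
\]
As $H\ge2$ and $l\ge3$, we have $Y\le l^2/3$ and
\[
X-Y/4\ge H+4\ge H(H+1)/(H-1)=l^2/Y.
\]
The inequality of arithmetic and geometric means now gives (4), and (3)
follows.

For the probability measure proportional to $(1-x)^{\varepsilon-1}dx$, the
standard formulas for Jacobi polynomials give
\[
\phi_k'(1)^2=\frac{(2k+\varepsilon)(k+\varepsilon)^2}{4\varepsilon}
\prod_{1\le j<k}\Big(1+\frac\varepsilon j\Big)^2.
\]
The product is at most $(ek)^{2\varepsilon}$. So the sum in (3) is at least
$2\varepsilon e^{-2\varepsilon}\sum k^{-1-2\varepsilon}-O(\varepsilon)$, which
tends to $1$ as $\varepsilon\to0$. $\Box$

\vspace{3mm}
{\bf 2. Fej\'er's kernel.} For $m\ge1$ let
\[
F_m(y)=\frac{T_m(1+y)-1}{m^2y}.
\]
This polynomial is a convex combination of $T_j(1+y)$, $0\le j<m$. In
particular $F_m(0)=1$, and
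\[
0\le F_m(y)\le\min\Big(1,\frac2{m^2|y|}\Big),\qquad 1-F_m(y)\le m^2|y|
\qquad(-2\le y\le0). \tag{5}
\]
For $0\le y\le3$ write $1+y=\cosh\tau$. Then
$F_m(y)=\sinh^2(m\tau/2)/(m\sinh(\tau/2))^2$, so
\[
1\le F_m(y)\le T_m(1+y)\le e^{m\tau},\qquad
F_m(y)\ge\frac{c\,e^{m\tau}}{(1+m\tau)^2}. \tag{6}
\]
For $y<0$ we put $\tau=0$.

\vspace{3mm}
{\bf 3. Proof of Theorem 4 and of necessity in Theorem 2(a).} Here constants
depend only on $p$. Put $\theta=1-2/p\in(0,1]$. Let $E_n$ be the minimum of
$\|P\|_1/\|P\|_2$ over nonzero polynomials of degree at most $n$ which are
nonnegative and nondecreasing on $[-1,1]$. Then $0<E_{n+1}\le E_n\le1$. We
shall prove
\[
\frac{n^4}{M_{8n,p}^2}\le CE_n^{2\theta}\min(1,\Delta),\qquad
\Delta=\frac{E_n^2}{E_{8n}^2}-1. \tag{7}
\]
The right side is at most $C(E_n^{2\theta}-E_{8n}^{2\theta})$. Since $M_{k,p}$
is nondecreasing and at least $1$, summation over $n=8^j$ gives Theorem 4.
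Necessity in Theorem 2(a) then follows from (2).

Fix $n$, and write $E=E_n$, $M=M_{8n,p}$. Take a minimizer $P$ with
$\|P\|_2=1$, and consider the probability measures $\nu_1=P\mu/E$ and
$\nu_2=P^2\mu$. By Chebyshev's inequality for monotone functions,
\[
\int f\,d\nu_1\le\int f\,d\nu_2\quad\mbox{for every nondecreasing }f. \tag{8}
\]
Let $\deg Q<8n$, let $z$ be real, and put $\tilde Q=n^2(x-z)Q$. Then
$n^2Q^2=\tilde Q'Q-\tilde QQ'$. The exponent $p'$ conjugate to $p$ satisfies
$\|f\|_{p'}\le\|f\|_1^\theta\|f\|_2^{1-\theta}$. So H\"older's inequality
gives
\[
n^2\|Q\|_2^2\le M\Big(\|\tilde Q\|_2\|Q\|_1^\theta\|Q\|_2^{1-\theta}
+\|Q\|_2\|\tilde Q\|_1^\theta\|\tilde Q\|_2^{1-\theta}\Big). \tag{9}
\]

{\it Step 1: $n^2/M\le CE^\theta\sqrt\Delta$ if $\Delta$ is below a small
absolute constant.} Let
\[
S(y)=1+\frac{n^2}4\int_0^yF_n(u)^2du.
\]
By (5), $S$ is nonnegative and nondecreasing on $[-2,2]$. On this interval
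\[
|F_n(y)-1|+n^2|y|F_n(y)\le C|S(y)-1|. \tag{10}
\]
Indeed, for $y\le0$, (5) shows that the left side is at most
$C\min(1,n^2|y|)$ and that $1-S(y)\ge c\min(1,n^2|y|)$. For $y>0$ the left
side is at most $2(T_n(1+y)-1)$, and
$T_n'(1+y)\le n^2e^{n\tau}\le CS'(y)$ by (6).

Choose $z\in[-1,1]$ with $\int S(x-z)\,d\nu_1=1$. The polynomial
$P(x)S(x-z)$ competes in the definition of $E_{8n}$ and has $L^1$ norm $E$.
Hence $\int S(x-z)^2d\nu_2\le1+\Delta$. Applying (8) to $S$ and to $S^2$, we
obtain
\[
\int(S(x-z)-1)^2d\nu_i\le\Delta,\qquad i=1,2.
\]
For $Q(x)=P(x)F_n(x-z)$, (10) now gives
\[
\big|\,\|Q\|_2-1\big|\le C\sqrt\Delta,\quad\|Q\|_1\le CE,\quad
\|\tilde Q\|_2\le C\sqrt\Delta,\quad\|\tilde Q\|_1\le CE\sqrt\Delta.
\]
It remains to apply (9).

{\it Step 2: $n^2/M\le CE^\theta$ always.} Let $\tau$ correspond to $y=x-z$ as
in item 2. By continuity there is $z\in(-2,1)$ with
$\int e^{7n\tau}d\nu_1=2$. For $4n\le m\le6n$ put $Q_m(x)=P(x)F_m(x-z)$ and
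$h(m)=\|Q_m\|_2$. By (5) and (6),
\[
\|Q_m\|_1\le2E,\qquad\|\tilde Q_m\|_1\le4E.
\]
By (6) and (8),
\[
h(4n)^2\ge c\int_{x>z}e^{7n\tau}d\nu_2\ge c\int_{x>z}e^{7n\tau}d\nu_1\ge c.
\]
If $l\ge0$, $m+l\le6n$ and $0<y\le3$, then
\[
n^2yF_m(y)\le e^{m\tau}\le C(1+6n\tau)^2e^{-l\tau}F_{m+l}(y)
\le C\Big(\frac n{l+1}\Big)^2F_{m+l}(y).
\]
Together with (5), this yields
\[
\|\tilde Q_m\|_2\le2+C\Big(\frac n{l+1}\Big)^2h(m+l). \tag{11}
\]

We select $m$ as in Borel's growth lemma. Put
$\rho(m)=(2n+1)^2/(6n+1-m)^2\ge1$, and let $m\in[4n,6n]$ maximize
$h(m)\rho(m)^{-1/\theta}$. Write $h=h(m)$, $\rho=\rho(m)$ and
$l=\lfloor(6n+1-m)/2\rfloor$. Comparison with the indices $4n$ and $m+l$ gives
$h\ge c\rho^{1/\theta}$ and $h(m+l)\le4^{1/\theta}h$. Thus
$\|\tilde Q_m\|_2\le C\rho h$ by (11). Now (9) gives
\[
n^2h^2\le CME^\theta\rho\,h^{2-\theta}\le CME^\theta h^2.
\]
The two steps prove (7). $\Box$

\vspace{3mm}
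{\bf 4. Sufficiency in Theorem 2(a).} Here constants may depend on $(L_k)$.
Let $m_j$, $j\ge0$, be proportional to $8^j/L_{2^j}^2$, with $\sum m_j=1$. Put
\[
\lambda(u)=\sum_j\frac{m_j}{1+2^{-j}u},\qquad
R(u)=\frac1{|\lambda'(0)|\,\lambda(u)},\qquad r=R'\qquad(u\ge0).
\]
The function $\lambda$ is log-convex, decreases to $0$, and satisfies
$|\lambda^{(i+1)}(u)|\le(i+1)|\lambda^{(i)}(u)|/(u+1)$. Hence
$R/r=\lambda/|\lambda'|$ is nondecreasing and at least $u+1$. Also
$(\log r)'=O(1/(u+1))$ and $(\log r)''=O(1/(u+1)^2)$.

Write $R_k=R(k)$, $r_k=r(k)$ and $s_k=e^{\sigma_k}=\sqrt{r_{k+1}/r_k}$. Then
$r_0=1$ and
\[
|\sigma_k|\le\frac C{k+1},\qquad|\sigma_{k+1}-\sigma_k|\le\frac C{(k+1)^2},
\qquad\sum_{j<k}r_j\asymp R_k-R_0\to\infty. \tag{12}
\]

{\it The measure.} We use a form of Szeg\H{o}'s recursion. For $x=\cos t$ put
$z_0=1$ and
\[
z_{k+1}=s_k\,{\rm Re}(e^{it}z_k)+is_k^{-1}\,{\rm Im}(e^{it}z_k).
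\]
Let $d_0=1$ and $d_k=1+s_{k-1}^{-2}$. The numbers $A_k={\rm Re}\,z_k$ satisfy
\[
A_1/s_0=xA_0,\qquad A_{k+1}/s_k+A_{k-1}/s_{k-1}=xd_kA_k\quad(k\ge1).
\]
So $\phi_k=\sqrt{d_k}A_k$ are the orthonormal polynomials of a symmetric
probability measure $\mu$, with $a_{k+1}=1/(s_k\sqrt{d_kd_{k+1}})$.

All the values $\phi_k(1)=\sqrt{d_kr_k}$ are positive. By Sturm's theorem and
symmetry, all zeros lie in $(-1,1)$, so $\mu\in\cM$. By (12) and (F1) there
are no atoms at $\pm1$. By (12) and (F3), $\mu$ is absolutely continuous.

Put
\[
B_k=\frac{R_k}{(k+1)\sqrt{r_k}}=\frac{|\lambda'(0)\lambda'(k)|^{-1/2}}{k+1}.
\]
This sequence is bounded, because $|\lambda'(k)|\ge m_0/(k+1)^2$. The sequence
$(k+1)B_k$ is nondecreasing. Fix $0<t\le\pi/2$ and let $n=\lfloor1/t\rfloor$.
We claim that
\[
|z_k|\le CB_{\min(k,n)}. \tag{13}
\]

{\it The range $k\le n$.} Write $z_k=\sqrt{r_k}X_k+iY_k/\sqrt{r_k}$ with real
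$X_k,Y_k$. Then $X_0=1$, $Y_0=0$ and
\[
X_{k+1}=X_k\cos t-r_k^{-1}Y_k\sin t,\qquad Y_{k+1}=Y_k\cos t+r_kX_k\sin t.
\]
Let $U_k=\max_{j\le k}|Y_j|/(tR_j)$. As $R/r$ is nondecreasing, the first
equation gives
\[
r_k|X_k|\le r_k+t^2kR_kU_k.
\]
The second equation and (12) then give $U_k\le C+t^2\sum_{j<k}jU_j$. By
Gronwall's lemma, $U_k\le C$ for $k\le n$. Since $r_k\le R_k/(k+1)$ and
$(k+1)t\le3$, both $r_k|X_k|$ and $|Y_k|$ are at most $CR_k/(k+1)$. This is
(13).

{\it The range $k>n$.} We sum by parts in Pr\"ufer variables, as in
\cite{KLS}. With $\psi_j=\arg(e^{it}z_j)$ we have
\[
\log|z_{j+1}/z_j|=\sigma_j\cos2\psi_j+O(\sigma_j^2),
\]
\[
(e^{2it}-1)e^{2i\psi_j}=e^{2i\psi_{j+1}}-e^{2i\psi_j}+O(|\sigma_j|).
\]
By (12),
\[
\Big|\sum_{n\le j<k}\sigma_je^{2i\psi_j}\Big|\le\frac C{t(n+1)}\le C.
\]
Hence $|z_k|\le C|z_n|$, and (13) is proved.

By (13) and symmetry, the $\phi_k$ are uniformly bounded on $[-1,1]$. Thus
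$\kappa_k\le C2^k$, and $\mu\in\cS$ by (F2). Since $B_n\le(k+1)tB_k$ for
$n\le k$, we also get
\[
|\phi_k(x)|\le CB_k\big(1+k\sqrt{1-x^2}\big).
\]
By (F4), $\max|\phi_k'|\le Ck|\lambda'(k)|^{-1/2}$. For $2^j\le k<2^{j+1}$ we
have $|\lambda'(k)|\ge2^{-j}m_j/9\ge ck^2/L_k^2$. So
$\max|\phi_k'|\le CL_k$. $\Box$

\vspace{3mm}
{\bf 5. Necessity in Theorems 2(b) and 3.} The idea is that small derivatives
force the largest zero to move, and it can move only a bounded distance. Put
$W_N^2=\sum_{k\le N}\|\phi_k'\|_2^2$.

\vspace{2mm}
{\bf Lemma 1.} {\it There are absolute constants $C,n_0$ such that for
$\mu\in\cM$ and $n\ge n_0$}
\[
\max\Big(\frac{n^2}{M_{4n}^2},\frac{n^6}{W_{4n}^4}\Big)\le
C\Big(\beta_{4n}-\beta_n+\frac{\log^2n}{n^2}\Big).
\]

{\it Proof.} Let $x_1>\dots>x_N$ be the zeros of $\phi_N$ and $w_j$ the Gauss
weights. Put $q_j=w_j\phi_{N-1}(x_j)^2$, so that $\sum q_j=1$. By (F1),
$1/w_j=a_N\phi_N'(x_j)\phi_{N-1}(x_j)$. Hence
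\[
\|\phi_N'\|_2^2=\sum_jw_j\phi_N'(x_j)^2=\sum_j\frac1{a_N^2q_j}. \tag{14}
\]

The normalized Lagrange polynomials of these nodes form an orthonormal basis
of the polynomials of degree less than $N$. In this basis the matrix $D$ of
differentiation has entries
\[
D_{ij}=\frac{\sqrt{w_i}\,\phi_N'(x_i)}{\sqrt{w_j}\,\phi_N'(x_j)\,(x_i-x_j)},
\qquad i\ne j.
\]
So $|D_{ij}D_{ji}|=(x_i-x_j)^{-2}$. The operator norm of $D$ is at most $M_N$,
and its Hilbert--Schmidt norm is at most $W_N$. Therefore
$x_j-x_{j+1}\ge1/M_N$ and $\sum(x_j-x_{j+1})^{-2}\le W_N^2$.

Let $(B,a)$ be either $(M_N,1)$ or $(W_N,3/2)$. Using H\"older's inequality in
the second case, and (14) in both, we get
\[
|x_i-x_j|\ge|i-j|^a/B,\qquad q_j\ge1/B^2. \tag{15}
\]
Take $N=4n$. We may assume $B\le n^2$, since otherwise the required bound is
trivial. Put
\[
\delta=\beta_N-\beta_n,\quad Y=2\delta+\frac{C_0\log^2n}{n^2},\quad
l=\big\lceil\sqrt{4e/Y}\,\big\rceil,\quad s=\lfloor n/l\rfloor,\quad
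m=(BY)^{1/a}.
\]
Choose the absolute constant $C_0$ large, and then $n_0$ large. Then $Y\le5$,
$s\ge cn\sqrt Y$ and $s>\log(8n^5)$. We claim that $s<6m$. This gives
$n\sqrt Y\le C(BY)^{1/a}$, which is the lemma in both cases.

Suppose that $s\ge6m$. Let $g$ be the normalized Lagrange polynomial of the
node $\beta_n$ among the zeros of $\phi_n$. Then $\deg g=n-1$,
$\|g\|_2=1$ and $\int xg^2d\mu=\beta_n$. So
$\sum_jw_jg(x_j)^2(\beta_N-x_j)=\delta$, and there is an index $i$ with
\[
\beta_N-x_i\le2\delta,\qquad w_ig(x_i)^2\ge1/(2N).
\]
Let $I=\{j\ne i:|x_j-x_i|\le Y\}$. By (15), $|i-j|\le m$ for $j\in I$. Thus
$|I|\le2m\le s$ and
\[
\prod_{j\in I}\frac Y{|x_i-x_j|}\le\prod_{1\le r\le m}\Big(\frac mr\Big)^{2a}
\le e^{3m}.
\]
The polynomial
\[
R(x)=F_l(x-x_i)^s\prod_{j\in I}\frac{x-x_j}{x_i-x_j}
\]
has degree at most $2n$. It equals $1$ at $x_i$ and vanishes at $x_j$,
$j\in I$. Every other node has the form $x_i-y$ with $Y<y\le2$. There, by (5),
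\[
|R|\le\Big(\frac Y{2ey}\Big)^s\Big(\frac{2y}Y\Big)^{|I|}e^{3m}\le e^{-s/2}.
\]
As $\deg(gR)<N-1$, we have $\sum_jw_j(gR\phi_{N-1})(x_j)=0$. By (15), the
$i$-th term has modulus at least $1/(B\sqrt{2N})$. By the Cauchy--Schwarz
inequality, the other terms contribute at most $e^{-s/2}$. Hence
$s\le\log(2NB^2)\le\log(8n^5)$, a contradiction. $\Box$

\vspace{2mm}
{\bf Lemma 2.} {\it If $\mu\in\cS$, then $\sum_k(1-\beta_k)<\infty$.}

{\it Proof.} For $0<y<1$ let $\Omega(y)=-\log\mu([1-y,1])$. Suppose that
$1-\beta_k\ge2y$. Then $|T_{k-1}(x+2y)|\le1$ at the zeros of $\phi_k$, so this
polynomial has $L^2(\mu)$ norm at most $1$. On $[1-y,1]$ it is at least
$e^{(k-1)\sqrt y}/2$. Hence $k\le(\Omega(y)+2)/\sqrt y$, and
\[
\sum_k(1-\beta_k)=2\int_0^1\#\{k:1-\beta_k\ge2y\}\,dy
\le2\int_0^1\frac{\Omega(y)+2}{\sqrt y}\,dy.
\]
Put $\log^-v=\max(0,-\log v)$. By Jensen's inequality,
\[
\Omega(y)\le\log\frac1y+\frac1y\int_0^y\log^-\gamma(1-u)\,du.
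\]
So the sum is at most $C+4\int_0^1u^{-1/2}\log^-\gamma(1-u)\,du$, which is
finite by (1). $\Box$

\vspace{2mm}
The right sides in Lemma 1 are summable over $n=4^j$. If $\mu\in\cS$, they
remain summable after multiplication by $n$, by Lemma 2 and the monotonicity
of $\beta_k$. This gives both necessary conditions of Theorem 3. If
$\|\phi_k'\|_2=O(L_k)$, then $n^6/W_{4n}^4\ge cn^4/L_{4n}^4$, and we obtain
both necessary conditions of Theorem 2(b). $\Box$

\vspace{3mm}
{\bf 6. Sufficiency in Theorems 2(b) and 3.} Constants may depend on $(L_k)$.
Take $q=4$ for Theorem 2(b) and $q=2$ for Theorem 3. The hypothesis for $\cM$
allows us to choose $m_j$, $j\ge0$, proportional to $(2^j/L_{2^j})^q$ with
$\sum m_j=1/2$. Put
\[
\rho(t)=\frac12+\sum_jm_j\min(1,2^{-j-1}t),\qquad t\ge0.
\]
This concave function increases strictly from $1/2$ to $1$. For
$2^j\le k<2^{j+1}$ let $\delta_k=m_j/2$. Then
\[
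\rho'\ge\delta_k/k\ \mbox{ a.e. on }[0,k+1],\qquad
\delta_k\ge c(k/L_k)^q. \tag{16}
\]
Under the hypothesis for $\cS$ we have in addition
\[
\int_0^\infty(1-\rho(t))\,dt=\sum_j2^jm_j<\infty. \tag{17}
\]

{\it The measure for Theorem 2(b).} Take $b_k=0$ and $a_k=\rho(k)/2$ for
$k\ge1$. As $a_k<1/2$, the measure belongs to $\cM$, and the recurrence shows
that $\phi_k(1)$ is nondecreasing. By (F1) and (F3) the measure is absolutely
continuous. Under (17) it belongs to $\cS$ by (F2), because
$\kappa_k2^{-k}=\prod_{i=1}^k\rho(i)^{-1}$.

Put $d_i=a_{i+1}^2-a_i^2$, so that $d_i\ge(\rho(i+1)-\rho(i))/4$. We use the
identity of Dombrowski and Fricke \cite{DF}, which follows by induction from
the recurrence:
\[
S_i(x):=\sum_{j<i}d_j\phi_j^2
=a_i^2(\phi_{i-1}^2+\phi_i^2)-a_ix\phi_{i-1}\phi_i.
\]
At a zero $x$ of $\phi_k$ we have $S_k=a_k^2\phi_{k-1}^2$. So the
corresponding term of (14), with $N=k$, equals
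\[
Z(x)=\sum_{i<k}\phi_i(x)^2\big/S_k(x).
\]
By (16), $Z(x)\le4k/\delta_k$.

We also have $Z(x)\le Ck/y$, where $y=\rho(k)-|x|\in(0,1)$. Indeed,
$\phi_0^2\le16S_k$. If $1\le i<k$ and $\rho(i)-|x|\ge y/2$, then
\[
S_k\ge S_i\ge a_i(a_i-|x|/2)\phi_i^2\ge y\phi_i^2/16.
\]
For the remaining $i<k$ we have $\rho(k)-\rho(i)>y/2$, so $d_i\ge y/(8k)$ by
concavity. The sum of $\phi_i^2$ over these $i$ is therefore at most
$8kS_k/y$.

Compare the Jacobi matrix of order $k$ with the one whose off-diagonal entries
all equal $a_1$. The difference has norm at most $2(a_k-a_1)$. By Weyl's
inequality, the $j$-th largest zero of $\phi_k$ satisfies
\[
\rho(k)-x_j\ge2a_1\Big(1-\cos\frac{j\pi}{k+1}\Big)\ge\frac{cj^2}{k^2}.
\]
By symmetry, (14) and (16),
\[
\|\phi_k'\|_2^2\le Ck\sum_{j\ge1}\min\Big(\frac1{\delta_k},\frac{k^2}{j^2}\Big)
\le\frac{Ck^2}{\sqrt{\delta_k}}\le CL_k^2.
\]

{\it The measure for Theorem 3.} We follow the potential-theoretic method for
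exponential weights \cite{LL}, with the external field written as in
\cite{BR}. Let
\[
G_t(z)=\log\frac{z+\sqrt{z^2-\rho(t)^2}}{\rho(t)},
\]
so that ${\rm Re}\,G_t\ge0$ is the Green function of the complement of
$[-\rho(t),\rho(t)]$. Put
\[
Q(x)=\int_0^\infty{\rm Re}\,G_t(x)\,dt,\qquad-1<x<1.
\]
This is finite, since the integrand vanishes for large $t$. Let $\gamma$ be
the probability density proportional to $e^{-2Q}$. The mean of
${\rm Re}\,G_t$ with respect to the arcsine law on $[-1,1]$ is
$\log(1/\rho(t))$. So (17) implies (1).

Let $\deg P\le k$. Put $N=k+1$, $J=[-\rho(N),\rho(N)]$ and
$U=\int_0^N{\rm Re}\,G_t\,dt$. Then $U\le Q$ on $(-1,1)$ and $U=Q$ on $J$.
Since $N$ is an integer, the function
\[
h(z)=P(z)\exp\Big(-\int_0^NG_t(z)\,dt\Big)
\]
is single-valued and analytic off $J$. It is bounded, and is $O(1/z)$ at
infinity. So it lies in the Hardy spaces $H^2$ of both half-planes. Its
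boundary values $h_\pm$ are orthogonal in $L^2(\mathbb R)$, have modulus
$|P|e^{-U}$, and coincide off $J$. Hence
\[
2\int_{\mathbb R}|P|^2e^{-2U}dx=\int_J|h_+-h_-|^2dx
\le4\int_J|P|^2e^{-2Q}dx. \tag{18}
\]
For nonreal $z$, (16) gives
\[
|\nabla U(z)|\le\int_0^N\frac{dt}{|z^2-\rho(t)^2|^{1/2}}
\le\int_0^N\frac{\sqrt2\,dt}{\big||{\rm Re}\,z|-\rho(t)\big|^{1/2}}
\le\frac{Ck}{\sqrt{\delta_k}}=:\Lambda.
\]
As $U$ is continuous, it is $\Lambda$-Lipschitz in the plane. By Cauchy's
formula, $|P'(x)|^2e^{-2U(x)}$ is at most $e^2\Lambda^2$ times the mean of
$|h(x+\zeta)|^2$ over $|\zeta|=1/\Lambda$. The $L^2$ norm of an $H^2$ function
on a horizontal line does not exceed its boundary norm. Integrating in $x$ and
using (18), we get
\[
\int_{-1}^1|P'|^2e^{-2Q}dx\le2e^2\Lambda^2\int_{-1}^1|P|^2e^{-2Q}dx.
\]
Thus $M_k\le Ck/\sqrt{\delta_k}\le CL_k$. $\Box$

\vspace{3mm}
{\bf 7. Proof of Theorem 2(c).} This part is elementary. Let $\mu\in\cS$, and
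let $\omega$ be the arcsine law. We have $\kappa_k\ge2^{k-1}$, and
$\int\log|x-z|\,d\omega(x)\ge-\log2$ for all $z$. Hence
$\int\log|\phi_k'|\,d\omega\ge\log k$. By Jensen's inequality and (1),
\[
\|\phi_k'\|_p^p\ge
\exp\int\log\big(|\phi_k'|^p\,\pi\gamma\sqrt{1-x^2}\big)\,d\omega\ge ck^p.
\]
Conversely, for the Jacobi weight with $\alpha,\beta>-1$, the differentiation
formula and \cite[Theorem 7.32.2]{Sz} give
\[
|\phi_k'(x)|\le Ck(1-x)^{-(2\alpha+3)/4}(1+x)^{-(2\beta+3)/4}. \tag{19}
\]
For $\alpha=\beta$ this yields $\|\phi_k'\|_p=O(k)$ whenever
$p<4(\alpha+1)/(2\alpha+3)$. Given $p<2$, that holds for large $\alpha$.
$\Box$

\section{Concluding remarks, applications}

{\bf 1.} The table lists the critical majorants. Each one is achieved by some
measure of the class exactly when $b$ satisfies the stated inequality.

\begin{center}
\begin{tabular}{l|l|l}
 & all measures & Szeg\H{o} weights\\ \hline
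$\|\phi_k'\|_p$, $p>2$ & $k^{3/2}\log^b(k+1)$, $b>1/2$ &
 $k^{3/2}\log^b(k+1)$, $b>1/2$\\
$\|\phi_k'\|_2$ & $k\log^b(k+1)$, $b>1/4$ & $k^{5/4}\log^b(k+1)$, $b>1/4$\\
$M_k$ & $k\log^b(k+1)$, $b>1/2$ & $k^{3/2}\log^b(k+1)$, $b>1/2$
\end{tabular}
\end{center}

In particular, no $\mu\in\cM$ has $\|\phi_k'\|_2=O(k)$, in contrast with the
circle. For $p<2$ we have treated only Szeg\H{o} weights.

{\bf 2.} We return to signal processing. Theorem 2(a) says which nondecreasing
sequences can replace $Ck$ in (0) if one keeps uniform boundedness and
Szeg\H{o}'s condition. We do not assert that our examples satisfy the other
conditions on the weight in \cite{OS}.

{\bf 3.} In the Riemann sum estimate of \cite{OS}, the derivative of $\phi_k$
enters only through the bound $\int|\phi_k'|\gamma\,dx\le Ck$. By (19), this
bound holds for Jacobi weights with $\alpha,\beta>-1/2$, which include those
used there. For that step, (0) can therefore be replaced by its $L^1$ version.

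\end{document}
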